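# How tight is the corner relaxation of a randomly perturbed basis? Bounds for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge formulation of the maximum stable set problem can be highly degenerate at the all-½ vertex, and its optimal bases can give very different corner relaxations. We ask what happens when the basis is selected by perturbing the right-hand side with independent uniform, or independent exponential, random variables. For every $d$-regular graph on $n$ vertices with no bipartite component, the selected corner relaxation improves the LP bound by $O(n\log d/d)$ in expectation, and this order is best possible. For every nonbipartite graph of minimum degree at least $n/2$, the best of $t$ perturbations gains $O(\log(nt))$ in expectation, although a well-chosen basis may gain $n/6$. The main tool is an inequality that bounds the expected number of odd cycles in a minimum-weight fractional perfect matching in terms of its expected weight.

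*Keywords:* Stable set, corner relaxation, degeneracy, random perturbation

## 1. Motivation

Gomory's corner relaxation [1] of an integer program keeps the integrality constraints and discards nonnegativity of the variables in an optimal basis of the Linear Programming (LP) relaxation. When the LP is degenerate, the resulting bound depends on the basis. Fischetti and Monaci [2] measured the strength of this relaxation on benchmark instances.

Cornuéjols, Michini and Nannicini [3] analyzed it for the edge formulation of the stable set problem. They showed that almost every graph on $n$ vertices, with $n$ divisible by 3, has LP bound $n/2$, one optimal basis with corner bound $\lfloor n/2\rfloor$, and another with corner bound $n/3$.

This raises the question of which basis one actually gets. The classical way to resolve degeneracy is to perturb the right-hand side [4], and random sampling of optimal bases has been proposed as a way to improve Branch-and-Cut [5]. We therefore study the corner relaxation of the basis selected by a random perturbation. Assuming that the all-½ vector is an optimal vertex, and that the perturbation is uniform or exponential, we find the following.

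- If the LP has optimal dual multipliers that are all at most $1/d$, with $d\ge2$, the expected improvement over the LP bound is $O(n\log d/d)$. This covers all $d$-regular graphs, with no assumption of expansion or symmetry.
- Under the same condition, much larger improvements are exponentially unlikely, so repeating the experiment and keeping the best basis helps very little.
- The order $n\log d/d$ is attained.

The problem amounts to counting the odd cycles of a minimum-weight fractional perfect matching with random weights. The *weight* of this matching has been studied on complete graphs by Wästlund [6], and with the methods of statistical physics on complete and random regular graphs [7, 8]. We know of no comparable bound on its number of odd cycles in a general graph.

The closest result we know is that of Christoph et al. [9]: a uniformly random cycle factor of a $d$-regular digraph has $O(n\log d/d)$ cycles in expectation. Their proof uses entropy and estimates for permanents. The optimum of a random LP is in general not uniformly distributed, and we argue differently. We move the dual variable at one vertex of an odd cycle until a new constraint becomes tight, and then open the cycle into a path that is determined by its first vertex, its length and one binary choice. Two auxiliary steps adapt known ideas: the conditioning argument of Dyer, Frieze and McDiarmid [10], and the use of expansion to bound dual variables, as in Frieze and Sorkin [11].

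## 2. Main results

Let $G=(V,E)$ be a simple graph with $n$ vertices and edge-vertex incidence matrix $A$. The LP relaxation of the edge formulation is

$$z_{\rm LP}=\max\{\mathbf 1^Tx:\ Ax+y=\mathbf 1,\ x\ge0,\ y\ge0\}.\tag{LP}$$

For a basis $B$, let $z_{{\rm corner}(B)}$ be the optimal value when $x$ is required to be integral and the basic variables are unrestricted in sign. A basis is *optimal* if it is primal and dual feasible.

A *fractional perfect matching* is a vector $\lambda\in\mathbb R^E_+$ with $A^T\lambda=\mathbf 1$. **Throughout, we assume that $x^*=\frac12\mathbf 1$ is an optimal vertex of (LP).** Equivalently, $G$ has a fractional perfect matching and no bipartite component. Then $z_{\rm LP}=n/2$, and the optimal dual solutions are the fractional perfect matchings.

Let $w_e$, $e\in E$, be independent random variables, **either all uniform on $[0,1]$ or all exponential with mean 1**. Consider

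$$\max\{\mathbf 1^Tx:\ Ax+y=\mathbf 1+\varepsilon w,\ x\ge0,\ y\ge0\}.\tag{LP$_\varepsilon$}$$

A basis associated to $x^*$ is *selected* by $w$ if it is optimal for (LP$_\varepsilon$) for all small $\varepsilon>0$. If $x^*$ is the only optimum of (LP), every basis that is optimal for all small $\varepsilon$ is associated to $x^*$. We show in Section 3 that selected bases exist and that, almost surely, they all have the same *gain*

$$\Delta=z_{\rm LP}-z_{{\rm corner}(B)}.$$

For small $\varepsilon$ the value of (LP$_\varepsilon$) is $n/2+\varepsilon W$, where $W$ is the minimum $w$-weight of a fractional perfect matching.

In the following statements, $c$ and $c'$ are positive absolute constants, which we have not tried to optimize.

**Theorem 2.1.** *Let $\mu=\mathbb E W$. Then $\mathbb E\Delta\le c\,\mu\ln(2+n/\mu)$.*

**Theorem 2.2.** *Suppose that $G$ has a fractional perfect matching with all entries at most $1/d$, where $d\ge2$. Then*

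$$\mathbb E\Delta\le c\,\frac{n\ln d}{d}\qquad\text{and}\qquad \mathbb P(\Delta\ge k)\le\Big(\frac{c\,n\ln d}{d\,k}\Big)^{k/3}\quad\text{for all }k>0.$$

**Theorem 2.3.** *Let $G$ be nonbipartite with minimum degree at least $n/2$. The largest gain among $t$ random perturbations has expectation at most $c\ln(nt)$.*

In contrast, if the minimum degree is at least $2n/3$ and 3 divides $n$, then $V$ can be partitioned into triangles [12], and some optimal basis has gain $n/6$ [3, Theorem 5.3].

**Theorem 2.4.** *If $d$ is sufficiently large and $G$ is a disjoint union of cliques on $d+1$ vertices, then $\mathbb E\Delta\ge c'\,n\ln d/d$.*

These results concern the corner relaxation itself. We make no claim about the stronger relaxation obtained by adding its cuts to (LP).

## 3. The bases selected by a perturbation

Let $B$ be a basis associated to $x^*$, and let $G_B$ be the spanning subgraph formed by the edges with nonbasic slack. Each component of $G_B$ contains exactly one cycle, and this cycle is odd [13].

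**Theorem 3.1** ([3, Theorem 5.1]). *If $B$ is an optimal basis associated to $x^*$, then $z_{\rm LP}-z_{{\rm corner}(B)}$ is half the number of components of $G_B$ that have an odd number of vertices.*

For a demand vector $b\in\mathbb R^V_+$, consider

$$\min\{w^T\lambda:\ A^T\lambda=b,\ \lambda\ge0\}.\tag{1}$$

A *potential* $\pi\in\mathbb R^V$ is *feasible* if $\pi_i+\pi_j\le w_{ij}$ for all $ij\in E$. An edge is *tight* if equality holds. A solution of (1) is optimal if and only if its support is tight for some feasible potential, which is then called optimal too.

Call $w$ *generic* if its entries are linearly independent over $\mathbb Q$. This holds almost surely. The edges of the polytope in (1) have rational directions, so for generic $w$ the optimum is unique for every feasible $b$.

Let $b^{r,t}$ equal $t$ at the vertex $r$ and 1 elsewhere, where $0\le t\le1$. Let $\lambda^{r,t}$ be the corresponding optimum, and let $\lambda^*$ be the optimum for $b=\mathbf 1$. By linear independence, each component of the support of $\lambda^{r,t}$ is a tree or has a single cycle, which is odd. A leaf other than $r$ lies on an edge of value 1, and such an edge is a whole component.

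In particular, we recover the familiar fact that $\lambda^*$ consists of disjoint edges of value 1 and odd cycles of value $\frac12$. Let $k_o$ be the number of these cycles.

**Theorem 3.2.** *For generic $w$, a selected basis exists, and every selected basis is optimal for (LP) and has gain $\Delta=k_o/2$.*

*Proof.* Substitute $x=x^*+\varepsilon\pi$ in (LP$_\varepsilon$). A basis associated to $x^*$ has $x>0$ for small $\varepsilon$. The selected bases therefore correspond to the optimal bases of $\max\{\mathbf 1^T\pi:A\pi\le w\}$. These exist because $A$ has rank $n$ and (1) is feasible for $b=\mathbf 1$.

Dual feasibility does not depend on $\varepsilon$, so a selected basis $B$ is optimal for (LP). Its dual solution is $\lambda^*$, whose support is thus contained in $G_B$. A component of $G_B$ contains at most one cycle of $\lambda^*$, and its remaining vertices are matched in pairs. Hence it has odd order exactly when it contains such a cycle. Apply Theorem 3.1. $\square$

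A *lollipop at $r$* is an odd cycle together with a path, the *stem*, that starts at $r$ and meets the cycle only in its last vertex, the *junction*. The stem may have length zero. A lollipop has two Hamiltonian paths starting at $r$, which we call its *traversals*. Every path in the lollipop that starts at $r$ is an initial segment of a traversal.

**Lemma 3.1.** *Let $w$ be generic, and suppose that $b^{r,t}$ is feasible for some $t\in(0,1)$. Then it is feasible for all $t\in[0,1]$, and there is a lollipop $L_r$ at $r$ such that:*

(i) *for $0<t<1$, $L_r$ is the component containing $r$ in the support of $\lambda^{r,t}$;*

(ii) *outside $E(L_r)$, the vector $\lambda^{r,t}$ does not depend on $t\in[0,1]$;*

(iii) *if $e,e'$ are the first edges of the two traversals, then $u_e+u_{e'}=2\sum_{f\ni r}\lambda^*_fu_f$ for all $u\in\mathbb R^E$.*

*Proof.* For the given $t$, the component containing $r$ is not bipartite, since the total demands of its two sides would differ by a noninteger. It has no leaf other than $r$, so it is a lollipop $L_r$.

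For any $t\in[0,1]$, put the values $t,1-t,t,\dots$ on the stem. If this leaves a demand $s$ at the junction, put $s/2,\,1-s/2,\,\dots,\,s/2$ around the cycle. Keep all other values. This solution is feasible for $b^{r,t}$, is positive on $L_r$ when $0<t<1$, and is certified optimal by the original potential. This proves (i) and (ii).

At $t=1$, either $e=e'$ has value 1, or $e\ne e'$ and both have value $\frac12$. This proves (iii). $\square$

If the hypothesis of Lemma 3.1 fails, we let $L_r$ be empty.

## 4. Properties of a single odd cycle

Fix an odd cycle $C$ with $p$ edges. We assume that $H=G-V(C)$ is empty or has a fractional perfect matching, since otherwise $C$ is never a cycle of $\lambda^*$. Fix generic weights on $E\setminus E(C)$. Let $\lambda^H$ be the optimal fractional perfect matching of $H$, and let $k_o(H)$ be its number of odd cycles.

Define

$$\widetilde D=\{\pi\in\mathbb R^V:\ \pi_i+\pi_j\le w_{ij}\ \text{ for } ij\in E\setminus E(C),\ \text{ with equality if }\lambda^H_{ij}>0\},$$

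and let $D$ be the projection of $\widetilde D$ onto $\mathbb R^{V(C)}$. The equations

$$w_{ij}=\pi_i+\pi_j,\qquad ij\in E(C),\tag{2}$$

define a linear bijection from $\mathbb R^{V(C)}$ to $\mathbb R^{E(C)}$ with determinant $\pm2$. By complementary slackness, for generic $w$, the cycle $C$ is a cycle of $\lambda^*$ if and only if the solution of (2) lies in $D$. In that case $k_o=k_o(H)+1$.

**Lemma 4.1.** *The polyhedron $D$ is defined by inequalities of the form $\pi_z+\pi_j\le\beta$, where $z,j\in V(C)$ and $j=z$ is allowed.*

*Proof.* The polyhedron $\widetilde D$ is defined by inequalities $\pm\pi_i\pm\pi_j\le\beta$ in which the variables of $V(C)$ appear only with a plus sign. Up to scaling, Fourier–Motzkin elimination of the variables of $H$ preserves this form, if we allow $i=j$. $\square$

For $z\in V(C)$, deleting an edge $zr$ of $C$ leaves a path from $r$ to $z$. We call the two paths obtained in this way the *openings of $C$ at $z$*. The vertex $z$ is at even distance from the start of both openings. Every other vertex of $C$ is at even distance from the start of exactly one.

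**Lemma 4.2.** *Let $\pi$ lie on a facet $\pi_z+\pi_j=\beta$ of $D$. Let $P$ be an opening at $z$, starting at $r$, along which $j$ is at even distance from $r$. Define the weights on $P$ by (2), and let $w_{zr}\ge\pi_z+\pi_r$. If the resulting vector $w$ is generic, then*

$$P\subseteq L_r\qquad\text{and}\qquad k_o\ge k_o(H)-1.\tag{3}$$

*Proof.* Extend $\pi$ to a point of $\widetilde D$. This point is a feasible potential for $w$, and it maximizes $\pi_z+\pi_j$ over $\widetilde D$. By LP duality there is a vector $\nu$, supported on tight edges outside $E(C)$ and nonnegative outside the support of $\lambda^H$, with $A^T\nu=\mathbf e_z+\mathbf e_j$. Here $\mathbf e_v$ denotes a unit vector.

Let $\lambda^P$ be the incidence vector of the perfect matching of $P-r$. For $v\in\{z,j\}$, let $\sigma^v$ have entries $+1,-1,\dots,+1,-1$ along the subpath from $r$ to $v$, with $\sigma^r=0$. Then $A^T\sigma^v=\mathbf e_r-\mathbf e_v$. For small $\eta\ge0$, the vector

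$$\lambda^H+\lambda^P+\eta(\nu+\sigma^z+\sigma^j)$$

is nonnegative, meets the demand $b^{r,2\eta}$, and uses only tight edges. Hence it equals $\lambda^{r,2\eta}$.

For $\eta>0$ it is positive on $P$, so $P\subseteq L_r$. For $\eta=0$ it has $k_o(H)$ odd cycles. At most one of these lies in $L_r$, and the others are cycles of $\lambda^*$ by Lemma 3.1(ii). $\square$

Lemma 4.2 will let us bound integrals over the boundary of $D$. To pass from $D$ to its boundary we need a vector field with positive divergence. Since we cannot choose which opening Lemma 4.2 applies to, the field must be small for both.

Fix a real number $d\ge2$, and set

$$u_e=\frac1d+\min\{w_e,1\},\qquad u(C)=\sum_{e\in E(C)}u_e.$$

For a path $P$ whose edges have $u$-values $a_1,\dots,a_\ell$, in this order, set

$$\omega(P)=a_1\,\frac{a_\ell^{-1/2}}{a_1^{-1/2}+\dots+a_\ell^{-1/2}}.$$

In the next lemma the weights on $C$ are functions of $\pi$ through (2), and $\partial_z=\partial/\partial\pi_z$.

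**Lemma 4.3.** *On the region where all weights of $C$ are nonnegative, there are locally Lipschitz functions $\psi_z\ge0$, $z\in V(C)$, such that:*

(i) *$\psi_z=0$ if an edge of $C$ at $z$ has weight at least $\frac12$;*

(ii) *$\psi_z\le144\,\omega(P)$ for both openings $P$ at $z$;*

(iii) *$\sum_z(\partial_z\psi_z-2\psi_z)\ge\frac18-11u(C)$ almost everywhere.*

*Proof.* Number the edges of $C$ cyclically modulo $p$, and let $z_i$ be the common end of edges $i$ and $i+1$. Write $\partial_i=\partial_{z_i}$. Increasing $\pi_{z_i}$ increases $w_i$ and $w_{i+1}$ at unit rate. It leaves $w_{i-1}$ and $w_{i+2}$ unchanged, also when $p=3$. Define

$$T=\sum_ju_j^{-1/2},\qquad h_i=\min\Big\{\sqrt{u_i},\ \sqrt{u_{i+1}},\ \frac{144\,u_{i+2}}{\sqrt{u_i}},\ \frac{144\,u_{i-1}}{\sqrt{u_{i+1}}}\Big\}.$$

Let $\chi$ equal 1 on $[0,\frac14]$, equal 0 on $[\frac12,\infty)$, and be linear in between. Set

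$$\psi_{z_i}=\chi(w_i)\,\chi(w_{i+1})\,h_i/T.$$

Property (i) is clear. One opening at $z_i$ begins with edge $i+2$ and ends with edge $i$. The other begins with edge $i-1$ and ends with edge $i+1$. This gives (ii). Also $h_i/T\le u_i$, so

$$\sum_i\psi_{z_i}\le\sum_ih_i/T\le u(C).\tag{4}$$

If the third term attains the minimum in $h_i$, then $u_i\ge144u_{i+2}$. The derivative of this term is then at least $-72u_{i+2}u_i^{-3/2}\ge-\frac1{24}u_{i+2}^{-1/2}$. The fourth term is symmetric, and the first two are nondecreasing. Hence, almost everywhere,

$$\partial_ih_i\ge-\tfrac1{24}\big(u_{i+2}^{-1/2}+u_{i-1}^{-1/2}\big).\tag{5}$$

The right-hand sides of (5) sum to $-T/12$. Note also that $\partial_i(1/T)\ge0$.

Suppose first that some $w_j\ge\frac14$, so that $u(C)\ge\frac14$. By (4), (5) and $|\chi'|\le4$,

$$\sum_i\partial_i\psi_{z_i}\ge-\tfrac1{12}-8u(C)\ge\tfrac18-9u(C).$$

Now suppose that all $w_j<\frac14$. Call $z_i$ *good* if $u_i\le144u_{i+2}$ and $u_{i+1}\le144u_{i-1}$. At a good vertex $h_i=\min\{\sqrt{u_i},\sqrt{u_{i+1}}\}$, so almost everywhere

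$$\partial_ih_i\ge\tfrac14\big(u_i^{-1/2}+u_{i+1}^{-1/2}\big).$$

Call edge $j$ *low* if $u_j\le144\min\{u_{j-2},u_{j+2}\}$. Every low edge has a good end: $z_j$ if $u_{j+1}\le u_{j-1}$, and $z_{j-1}$ otherwise. An edge that is not low satisfies

$$u_j^{-1/2}\le\tfrac1{12}\big(u_{j-2}^{-1/2}+u_{j+2}^{-1/2}\big),$$

so the low edges contribute at least $5T/6$ to $T$. Using (5) at the vertices that are not good, we get

$$\sum_i\partial_i\psi_{z_i}\ge\tfrac14\cdot\tfrac56-\tfrac1{12}=\tfrac18.$$

In both cases, (iii) follows from (4). $\square$

## 5. Bounding the gain on an arbitrary graph

In this section $d$ is a free parameter, unrelated to the degrees of $G$.

**Theorem 5.1.** *Let $c_0=40000$. For every real $d\ge2$ and every nonnegative nondecreasing function $g$,*

$$\mathbb E\big[k_o\,g(k_o)\big]\le c_0\ln d\ \ \mathbb E\Big[\Big(W+\frac n{2d}\Big)\,g(k_o+2)\Big].$$

*Proof.* Let $I_C$ be the indicator that $C$ is a cycle of $\lambda^*$, and let $X=\sum_e\lambda^*_eu_e$. Then

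$$X\le W+\frac n{2d},\qquad \sum_CI_C\,u(C)\le2X.\tag{6}$$

A cycle with more than $d$ edges satisfies $I_C\le I_C\,u(C)$.

Consider a cycle $C$ with at most $d$ edges, in the setting of Section 4. Write $\mathbb E^\circ$ for expectation conditional on the weights outside $E(C)$. Let $f$ be the density of one weight, and put $\rho(\pi)=\prod_{ij\in E(C)}f(\pi_i+\pi_j)$. A superscript $+$ restricts a set to the region where all weights (2) are nonnegative. For any nonnegative function $F$ of these weights,

$$\mathbb E^\circ[I_CF]=2\int_{D^+}F\rho\,d\pi.$$

*Passing to the boundary.* On $[0,\frac12]$ the density $f(s)$ is $1$ or $e^{-s}$. By Lemma 4.3(i) and (iii),

$$\rho\le88\,u(C)\rho+8\sum_z\partial_z(\psi_z\rho)$$

almost everywhere on $D^+$. Integrate $\partial_z(\psi_z\rho)$ first with respect to $\pi_z$. Each line in this direction meets $D^+$ in an interval. The lower end contributes a nonpositive amount. If the upper end is infinite, it contributes zero by Lemma 4.3(i). Otherwise it lies on a facet of $D$ whose inequality involves $\pi_z$. Therefore

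$$\mathbb E^\circ I_C\le88\,\mathbb E^\circ[I_Cu(C)]+16\sum_z\sum_\Phi\int_{\Phi^+}\psi_z\rho\ d\pi^{(z)},\tag{7}$$

where $\Phi$ runs over the facets involving $\pi_z$, and $d\pi^{(z)}$ is Lebesgue measure in the coordinates other than $\pi_z$.

*Opening the cycle.* Fix $z$. By Lemma 4.1, each such facet has an equation $\pi_z+\pi_j=\beta$. Assign it to one opening at $z$ along which $j$ is at even distance from the start. Fix an opening $P$, starting at $r$, and consider the map $\pi\mapsto(w_e)_{e\in P}$ on the facets assigned to $P$.

The kernel of this linear map is spanned by the vector $\xi=(1,-1,\dots,1)$ along $P$, and $\xi_z+\xi_j=2$. A line in direction $\xi$ can therefore meet an assigned facet only at its last point in $D$. So the map is injective on the union of the assigned facets.

For any vector $a$, the map $\pi\mapsto((w_e)_{e\in P},\,a^T\pi)$ has determinant $\pm a^T\xi$. Taking $a=\mathbf e_z+\mathbf e_j$ if $j\ne z$, and $a=\mathbf e_z$ otherwise, shows that the Jacobian of our map with respect to $d\pi^{(z)}$ is 2 or 1.

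Finally, wherever $\psi_z\ne0$ we have $0\le\pi_z+\pi_r\le\frac12$, and hence

$$f(\pi_z+\pi_r)\le2\,\mathbb P(w_{zr}\ge\pi_z+\pi_r).$$

Let $J_P$ be the indicator of the event (3). Changing variables and applying Lemmas 4.2 and 4.3(ii), we obtain

$$\sum_{\Phi\text{ assigned to }P}\int_{\Phi^+}\psi_z\rho\ d\pi^{(z)}\le288\ \mathbb E^\circ[\omega(P)J_P].\tag{8}$$

*Summing over cycles.* Insert (8) into (7) and multiply by $g(k_o(H)+1)$, which is constant under $\mathbb E^\circ$. This factor equals $g(k_o)$ when $I_C=1$, and is at most $g(k_o+2)$ when $J_P=1$. A directed path $P$ determines the pair $(C,z)$. Taking expectations and summing over all cycles, including the long ones, we get from (6)

$$\mathbb E[k_og(k_o)]\le176\,\mathbb E[Xg(k_o)]+4608\ \mathbb E\Big[g(k_o+2)\sum_r\sum_P\omega(P)\Big].\tag{9}$$

Here $P$ runs over the paths in $L_r$ that start at $r$ and have between 2 and $d$ edges.

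Take one traversal of $L_r$, with $u$-values $a_1,a_2,\dots$, and let $T_\ell=\sum_{i\le\ell}a_i^{-1/2}$. All $a_i$ lie in $[1/d,\,1+1/d]$. Since $(T_\ell-T_{\ell-1})/T_\ell\le\ln(T_\ell/T_{\ell-1})$, the initial segments of this traversal contribute at most

$$a_1\sum_{2\le\ell\le d}\frac{T_\ell-T_{\ell-1}}{T_\ell}\le a_1\ln\big(d\sqrt{d+1}\big)\le2a_1\ln d.$$

By Lemma 3.1(iii), the values $a_1$ sum to at most $4X$ over all $r$ and both traversals. The double sum in (9) is thus at most $8X\ln d$. As $176+36864\ln d\le c_0\ln d$, the theorem follows. $\square$

Theorem 3.2 and Theorem 5.1, with $g=1$ and $d=2+n/\mu$, imply Theorem 2.1.

## 6. Bounding the gain when the multipliers are small

Assume now that $G$ has a fractional perfect matching $\hat\lambda$ with entries at most $1/d$, where $d\ge2$. The next lemma is an exponential-moment version of the argument in [10].

**Lemma 6.1.** $\mathbb E\,e^{dW/6}\le2^n$.

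*Proof.* For $0\le a\le\frac12$, let $M(a)=\mathbb Ee^{aw_e}$, so that $M(a)\le2$. Whenever $\mathbb P(w_e\ge h)>0$,

$$\mathbb E[e^{aw_e}\mid w_e\ge h]\ge M(a)\,e^{ah/3}.\tag{10}$$

This is trivial for $h\le0$, and follows from lack of memory for the exponential law. In the uniform case the conditional law is that of $\zeta+h(1-\zeta)$, with $\zeta$ uniform. Under the law tilted by $e^{a\zeta}$ the mean of $1-\zeta$ exceeds $\frac13$, so Jensen's inequality gives (10).

Fix a feasible demand $b'$ that lies in no hyperplane spanned by rows of $A$. Take it so close to $\mathbf 1$ that every basis of (1) feasible for $b'$ is also feasible for $\mathbf 1$. Almost surely, (1) has exactly one optimal basis for $b'$. It is a set $N$ of $n$ edges, and its potential $\pi$ satisfies $\mathbf 1^T\pi=W$.

Given $N$ and the weights on $N$, the other weights are independent and are conditioned only on $w_{ij}\ge\pi_i+\pi_j$. Put $a_e=d\hat\lambda_e/2$. Use (10) outside $N$, and $e^{a_ew_e}\ge\frac12M(a_e)e^{a_ew_e/3}$ on $N$. This gives

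$$\prod_eM(a_e)=\mathbb E\,e^{\sum_ea_ew_e}\ge2^{-n}\prod_eM(a_e)\ \mathbb E\exp\Big(\tfrac13\sum_{ij\in E}a_{ij}(\pi_i+\pi_j)\Big).$$

The last exponent equals $dW/6$. $\square$

*Proof of Theorem 2.2.* Let $\Lambda=n\ln d/d$. Lemma 6.1 gives $\mathbb EW\le(6\ln2)\,n/d$. The bound on $\mathbb E\Delta$ now follows from Theorem 5.1 with $g=1$.

For $\theta\ge2$, let $\mathbb E_\theta$ denote expectation under the law with density $\theta^{k_o}/\mathbb E\theta^{k_o}$. This density is at most $\theta^{n/3}$. By Jensen's inequality and Lemma 6.1,

$$\frac d6\,\mathbb E_\theta W\le\ln\mathbb E_\theta e^{dW/6}\le n\ln2+\frac n3\ln\theta.$$

Hence $\mathbb E_\theta[W+n/(2d)]\le4\theta n/d$. Theorem 5.1 with $g(k)=\theta^k$ yields $\mathbb E_\theta k_o\le4c_0\theta^3\Lambda$. By Jensen's inequality again,

$$\mathbb E\,\theta^{k_o}=\big(\mathbb E_\theta\,\theta^{-k_o}\big)^{-1}\le\theta^{4c_0\theta^3\Lambda}.$$

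If $k\ge32c_0\Lambda$, choose $\theta^3=k/(4c_0\Lambda)$. Markov's inequality gives

$$\mathbb P(\Delta\ge k)=\mathbb P(k_o\ge2k)\le\theta^{-k}=(4c_0\Lambda/k)^{k/3}.$$

For smaller $k$ the stated bound is trivial once $c\ge32c_0$. $\square$

*Proof of Theorem 2.3.* By Dirac's theorem $G$ is Hamiltonian, so the standing assumption holds. We may assume $n\ge8$. A graph with minimum degree at least $n/2$ has a $d$-regular spanning subgraph whenever $dn$ is even and $n\ge4d-5$ [14]. Take $d=2\lfloor n/8\rfloor$.

By Theorem 2.2, $\mathbb P(\Delta\ge k)\le2^{-k/3}$ once $k$ exceeds a constant multiple of $\ln n$. Take a union bound over the $t$ perturbations and integrate over $k$. $\square$

## 7. The gain on cliques

In this section $G=K_n$ and $n\to\infty$. The weights are exponential until the final proof. Put $Y=\ln^3n$, and write $s^+=\max\{s,0\}$.

**Lemma 7.1.** *There is a constant $c_1$ such that, with probability $1-o(1)$, every optimal potential for $\mathbf 1$ or for any $b^{r,1/2}$ satisfies*

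$$\sum_v\pi_v^+\le c_1,\qquad\max_v|\pi_v|<Y/n.\tag{11}$$

*Proof.* For $h>0$, a tight edge at a vertex with $\pi_v\le-h$ leads to a vertex with potential at least $h$. Comparing total demands and using integrality gives

$$|\{v:\pi_v\le-h\}|\le|\{v:\pi_v\ge h\}|.\tag{12}$$

In particular, $S=\{v:\pi_v\ge0\}$ has at least $n/2$ elements.

For $v\in S$ let $k_v=\lfloor n\pi_v\rfloor$, and let $k=\sum_{v\in S}k_v$. Feasibility requires $w_{ij}\ge(k_i+k_j)/n$ for all distinct $i,j\in S$. For fixed $S$ and $(k_v)$, this has probability $e^{-(|S|-1)k/n}\le e^{-k/3}$. There are at most $2^n\binom{k+n}n$ choices with a given $k$. Summing over $k\ge(c_1-1)n$, with $c_1$ large, proves the first bound.

Let $s=n^{-1}\ln^{3/2}n$. By the standard union bound for random graphs, with probability $1-o(1)$ every set of $j$ vertices has at least $\min\{2j,2n/3\}$ neighbors along edges of weight at most $s$. For $h>s$, the neighbors of $\{v:\pi_v\ge h\}$ have potential at most $s-h<0$, so there are at most $n/2$ of them. By (12),

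$$|\{v:\pi_v\ge h-s\}|\ge2\,|\{v:\pi_v\ge h\}|.$$

Thus $\max_v\pi_v=O(s\ln n)$, and (12) gives the same bound for $-\min_v\pi_v$. $\square$

Let $\mathcal G$ be the event in Lemma 7.1. For $\lambda^*$ or $\lambda^{r,1/2}$, let $\Gamma$ be the graph of edges with fractional value, and let $U$ be its vertex set. For $\lambda^*$ it is a disjoint union of odd cycles. For $\lambda^{r,1/2}$ it is a disjoint union of a lollipop at $r$ and odd cycles. In both cases the weights on $\Gamma$ determine the optimal potential on $U$. We call $(\Gamma,\pi)$, with $\pi\in\mathbb R^U$, the *configuration*.

For fixed $U$ and $\pi\in\mathbb R^U$, let $F(U,\pi)$ be the probability that $\pi$ extends to a feasible potential whose tight edges include a perfect matching of $V\setminus U$. Define $F_0(U,\pi)$ in the same way, requiring also that the extension satisfy $\sum_v\pi_v^+\le c_1$.

For $h>0$, the exponential density at $h$ equals $\mathbb P(w_e\ge h)$. Changing variables from the weights on $\Gamma$ to $\pi$, we find that a configuration of either kind has density

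$$2^{\,\#\text{components of }\Gamma}\ F(U,\pi)\prod_{ij\in E(\Gamma)}\mathbf 1[\pi_i+\pi_j>0].\tag{13}$$

On $\mathcal G$, the density is bounded by (13) with $F_0$ in place of $F$, and it vanishes unless all $|\pi_v|<Y/n$. We ignore the null set on which some $\pi_v=0$.

**Lemma 7.2.** *Obtain $(U',\pi')$ from $(U,\pi)$ by resetting at most two potentials to values in $(0,1/n)$, and possibly adding a vertex $n+1$, with potential in $(0,1/n)$, to both $U$ and the clique. Then $F(U',\pi')\ge e^{-3(c_1+3)}F_0(U,\pi)$.*

*Proof.* Expose the edges that avoid the altered vertices. With probability at least $F_0(U,\pi)$, there is an extension to the other vertices that is feasible on these edges, has the required tight matching, and has positive parts summing to at most $c_1$. Fix one. The edges at each altered vertex impose lower bounds on their weights whose positive parts sum to at most $c_1+3$. All these bounds hold with probability at least $e^{-3(c_1+3)}$. $\square$

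Call an edge of $\Gamma$ *free* if both of its ends have positive potential.

**Lemma 7.3.** *For fixed $r$, the configuration of $\lambda^{r,1/2}$ has more than $n^{1/4}$ free edges with probability $1-o(1)$.*

*Proof.* Let $s_0=n^{1/3}$. We first show that $|U|>s_0$ with probability $1-o(1)$.

Given a configuration with $|U|\le s_0$, replace its lollipop by one of its traversals, ending at $z$, say. Reset each of $\pi_r,\pi_z$ that is negative to a value in $(0,1/n)$. If the traversal has an odd number of vertices, join $z$ to $r$. Otherwise join both to a new vertex $n+1$ with potential in $(0,1/n)$. The result is a configuration of odd cycles in $K_n$ or $K_{n+1}$, with the same number of components. By (13) and Lemma 7.2, its density is at least a constant times the density of the original on $\mathcal G$.

Integrate this comparison and sum over $r$. Each reset coordinate costs a factor $Y$, the ratio of the lengths of its old and new ranges. Without a new vertex, a resulting graph arises from $O(s_0^2)$ choices of root, direction and junction.

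With a new vertex there are $O(s_0)$ choices, and its potential costs a factor $n$. However, by symmetry, the configurations in $K_{n+1}$ that contain $n+1$ and have at most $s_0+1$ vertices have total probability $O(s_0/n)$. Altogether,

$$n\,\mathbb P(|U|\le s_0,\ \mathcal G)=O(s_0^2Y^2)=o(n).$$

Next let $q=n^{1/4}$, and consider configurations with $|U|=s>s_0$ and at most $q$ free edges. The graph $\Gamma$ has $s$ edges and maximum degree at most 3, so at least $(s-q)/3$ of its vertices have negative potential. Reset one of them to a value in $(0,1/n)$, keeping $\Gamma$.

All neighbors of that vertex are positive. It therefore becomes an end of one of at most $q+3$ free edges, and can be identified in at most $2(q+3)$ ways. By (13) and Lemma 7.2,

$$\mathbb P(|U|=s,\ \text{at most $q$ free edges},\ \mathcal G)\le O\Big(\frac{Yq}{s-q}\Big)\,\mathbb P(|U|=s).$$

The sum over $s>s_0$ is $o(1)$. $\square$

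**Theorem 7.1.** *For $K_n$ with exponential weights, $\mathbb Ek_o=\Omega(\ln n)$.*

*Proof.* Fix $r$ and consider the configuration of $\lambda^{r,1/2}$. By Lemma 3.1(ii), every component of $\Gamma$ other than the lollipop is a cycle of $\lambda^*$. It suffices to count these components.

Delete the free edges. A remaining component that contains neither $r$ nor the junction is called a *block*. A block is a path whose signs alternate and whose ends are positive, so it has an odd number of vertices. The number of blocks is at least the number of free edges minus two. By Lemma 7.3, it is at least $n^{1/4}-2$ with probability $1-o(1)$. Removing the blocks and free edges from the lollipop leaves at most one gap in the stem and at most one gap in the cycle.

Condition on $U$, on $\pi$, on the blocks, on the cycle components consisting of a single block, and on the rest of the lollipop together with its gaps. Suppose there are at least $n^{1/4}-2$ blocks. If at least half of them form cycles by themselves, there are more than enough cycles. Otherwise, let $m\ge(n^{1/4}-2)/2$ be the number of the other blocks.

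Any two positive vertices may be joined. These $m$ blocks can therefore be arranged arbitrarily into sequences filling the gaps, and into cycles of an odd number $k\ge3$ of blocks. A gap in the stem accepts any number of blocks. A gap in the cycle accepts $a,a+2,a+4,\dots$ blocks for some $a\in\{0,1,2\}$, because the cycle must be odd and have length at least 3.

By (13), each arrangement has weight 2 per cycle component, which amounts to choosing a direction for each such cycle. Orienting the blocks contributes a constant factor. So does reversing a gap whose two ends coincide. Hence the arrangement is distributed as a uniform labeled structure on $m$ objects with exponential generating function

$$R(x)=R_0(x)\exp\Big(\sum_{k\ge3\text{ odd}}\frac{x^k}k\Big)=R_0(x)\,e^{-x}\sqrt{\frac{1+x}{1-x}}.$$

Here $R_0$ is the product of $1/(1-x)$ for a gap in the stem and $x^a/(1-x^2)$ for a gap in the cycle.

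Let $\gamma\in\{0,1,2\}$ be the number of gaps. In each of the finitely many cases, the singularity at $1$ dominates the one at $-1$. Singularity analysis [15, Chapter VI] shows that $[x^m]R$ is asymptotic to a positive constant times $m^{\gamma-1/2}$. The conditional expected number of cycles with $k$ blocks is therefore

$$\frac1k\cdot\frac{[x^{m-k}]R}{[x^m]R}=\Omega(1/k)$$

uniformly for odd $k$ with $3\le k\le m/2$. Summing over $k$ gives $\Omega(\ln m)=\Omega(\ln n)$. $\square$

*Proof of Theorem 2.4.* The number $k_o$ is additive over the components of $G$. By Theorems 3.2 and 7.1, it only remains to treat $K_n$ with uniform weights.

For exponential weights, Theorem 2.2 gives $\mathbb Ek_o^2=O(\ln^2n)$. By Theorem 7.1 and the Paley–Zygmund inequality, $k_o$ exceeds a positive constant times $\ln n$ with probability bounded away from zero.

Let $h=2Y/n$. The squared Hellinger distance between the laws of $\min\{w_e,h\}$ in the uniform and exponential models is $O(h^3)$. Since $n^2h^3\to0$, the two models can be coupled so that all truncated weights agree with probability $1-o(1)$.

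When they agree and $\mathcal G$ holds, an optimal potential for the exponential weights is, by (11), feasible for the uniform weights and has the same tight edges. The two models then have the same $\lambda^*$. Hence $\mathbb Ek_o=\Omega(\ln n)$ for uniform weights as well. $\square$
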